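# Identifying the Causal Graph under Arbitrary Weight Fluctuations in Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust causal bandit algorithms for linear structural equation models (SEMs) tolerate fluctuating edge weights, but they must be given the graph, the noise means, and a deviation budget $C$. This paper asks whether the fluctuations can conceal these inputs from an observer who sees one sample per round and never intervenes. The weights may change in every round, by large amounts, and jointly across nodes. It is shown that for sub-Gaussian noise that is neither Gaussian nor discrete, the pooled data distribution determines the causal order and the noise laws, whatever the budget. If the noise has a positive continuous density near zero, it also determines the graph and the smallest valid budget per round. The result extends to tails $\exp(-|x|^\alpha)$ for every $\alpha>1$ and fails at $\alpha=1$. Under further regularity, an algorithm recovers the graph from $T$ rounds once every edge has total absolute weight $T^{3/4+\eta}$, and the exponent $3/4$ is optimal. For centered Gaussian noise, the causal orders compatible with the data are characterized exactly, and orienting a single edge takes fluctuations of total size $T^{7/8}$ in the worst case.

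## I. Motivation and Overview

A causal bandit learner uses a causal graph to share information among interventions. Yan, Mukherjee, Varıcı, and Tajer [1], [2] study linear SEMs in which the noise law is stable while the edge weights deviate from nominal values. Their algorithm, Robust-LCB, has regret $\tilde{\mathcal O}(d^{L-1/2}(\sqrt T+C))$ on graphs of in-degree $d$ and depth $L$. It takes as inputs the graph $\mathcal G$, the noise mean $\nu$, and the deviation budget $C$.

**Motivation.** With constant weights, independent non-Gaussian noise makes $\mathcal G$ and $\nu$ identifiable from passive observation [4]. The noise in [1] is bounded, and therefore non-Gaussian. This raises a question: *can fluctuating weights hide the graph that constant weights would reveal?*

The usual arguments do not settle it. Each weight matrix generates only one sample. Regression residuals are no longer independent of the regressors, and an edge can have average weight zero. Weights that move together also act as a hidden common cause, so the pooled distribution need not be Markov with respect to $\mathcal G$.

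**Contributions.** The answer depends on the tails of the noise.

1. For light-tailed, non-discrete, non-Gaussian noise, no fluctuation hides the causal order or the noise laws. Under a local density condition, none hides the graph or the budget. Neither faithfulness nor independence among the weights is needed.
2. The tail condition is sharp on the scale $\exp(-|x|^\alpha)$, since gamma noise allows an edge to be reversed exactly.
3. We give a recovery algorithm and a lower bound. Together they place the threshold for an edge's total absolute weight at $T^{3/4+o(1)}$.
4. For Gaussian noise, fluctuations reveal directions that a static model hides. We determine which directions, and for two nodes how much fluctuation is needed.

**Related literature.** Linear causal bandits with an unknown graph are treated in [3], for a static model and with interventions. The closest identifiability results restrict the fluctuations or the sampling. In [5], the weights follow independent autoregressive processes, and fourth-order statistics orient the edges. In [6], identifiability is proved for finitely many weight patterns with several samples per individual. The results of [7] require independently varying mechanisms and at least two samples per environment. In [8], invariant residual variances orient edges between labelled Gaussian data sets. In [9], the noise variances vary instead of the weights. To our knowledge, no earlier result covers arbitrary jointly varying weights with one sample per matrix.

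Random coefficient models are well studied when the causal order is given [10]–[12]. We borrow from that literature the analytic continuation of a conditional law in its regressor [10]. Non-vanishing of a Laplace transform on coordinate hyperplanes appears as an assumption for deconvolution in [13]. Here we prove that it holds at every node with a child. Our gamma example is the reversible beta–gamma construction of [14], and our Gaussian criteria adapt ideas from [5], [8]. The exponent $3/4$ is familiar from Ingster's theory of signal detection (see [15]).

**Notations.** Let $[N]=\{1,\dots,N\}$, and let $[D]_i$ be column $i$ of a matrix $D$. The subvector of $X$ indexed by $S$ is $X_S$, padded with zeros when necessary. A *source* has no parent and a *sink* has no child. A node set is *ancestral* if it contains the parents of its members. The average over the $T$ observed rounds is $\hat{\mathbb E}$.

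## II. Causal Model

**Causal graphical model.** In round $t\in[T]$, the variables satisfy

$$X(t)=D(t)^\top X(t)+\epsilon(t).\tag{1}$$

The matrices $D(t)\in\mathbb R^{N\times N}$ are fixed in advance and have columns of Euclidean norm at most one. The graph $\mathcal G$ contains the edge $(j,i)$ if $D_{ji}(t)\neq0$ for some $t$. It is acyclic and unknown, and the node labels carry no information about its order.

**Noise model.** The vectors $\epsilon(t)$ are i.i.d. and have independent coordinates with unknown laws $P_i$. Write

$$\nu_i=\mathbb E\epsilon_i,\qquad \tau_i=\mathbb E\epsilon_i^2,\qquad \Phi_i(z)=\mathbb Ee^{z\epsilon_i}\quad(z\in\mathbb C).$$

The noise is *regular* if, for every $i$,

- $\mathbb E\exp(|\epsilon_i|^\alpha)<\infty$ for some $\alpha>1$, and
- the support of $P_i$ has an accumulation point.

All sub-Gaussian laws with a density are regular.

**Observation model.** The learner sees $X(1),\dots,X(T)$. In the bandit of [1], this amounts to holding any one arm fixed, for example the empty intervention.

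## III. Temporal Model Fluctuations

Pooling the rounds replaces the weight sequence by its empirical distribution. To include limits of such distributions, define a *model* $\mathcal M=(Q,P_1,\dots,P_N)$ by

$$X=D^\top X+\epsilon,\qquad D\sim Q\ \text{ independent of }\epsilon.\tag{2}$$

Here $Q$ is any compactly supported law whose graph $\{(j,i):Q(D_{ji}\ne0)>0\}$ is acyclic. A model is regular if its noise is. Two models are *equivalent* if they give $X$ the same law. For a regular model, $\Phi(u)=\mathbb Ee^{u^\top X}$ is entire on $\mathbb C^N$.

The *total effects* of node $k$ form the random vector $g_k=[(I-D^\top)^{-1}]_k$. The *deviation rate* of a model and the *mass* of an edge in a sequence are

$$c(\mathcal M)=\max_i\min_{b}\mathbb E\|[D]_i-b\|,\qquad W_{ji}=\sum_{t=1}^T|D_{ji}(t)|.$$

When $Q$ is the empirical law, $Tc(\mathcal M)$ is the smallest budget that any nominal matrix achieves for the chosen arm. An edge of nominal weight zero has mass at most the budget.

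The budget in [1] also takes a maximum over arms. Suppose the actual matrices, like the nominal ones, are assembled from observational and interventional columns. Then the smallest such budget is within a factor of two of the larger of the budgets for the arms $\emptyset$ and $[N]$.

No upper bound on the budget is assumed below.

## IV. Zero-Peeling Algorithm

**Algorithm overview.** If $s$ is a sink, then $\epsilon_s$ enters only $X_s$. At a complex zero $z$ of $\Phi_s$, it follows that

$$\mathbb E\big[e^{zX_s}\psi(X_{[N]\setminus s})\big]=0\quad\text{for every bounded }\psi,\tag{3}$$

however the weights move. The algorithm finds a node satisfying (3), removes it, and repeats. It then tests each possible edge.

> **Algorithm 1: Zero-Peeling**
>
> 1. **Input:** the data, a radius $\rho>0$, and $\eta\in(0,1/4)$.
> 2. Set $V=[N]$. While $|V|\ge2$, remove a node $s$ minimizing the score $\Gamma_V(s)$ in (4).
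> 3. Order the nodes with the remaining node first and the others in reverse order of removal.
> 4. For each $j$ preceding $i$, output the edge $(j,i)$ if $\hat v_{ji}$ in (5) is at least $\frac12T^{-1/2+2\eta}$.

**Countering model deviations.** A weight has no effect when the variable it multiplies is zero. We therefore emphasize samples in which selected variables are close to zero. Set

$$h=T^{-\eta/(2N+4)},\qquad r=\lceil (N+2)/\eta\rceil.$$

Choose a smooth function $K$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,r-1$. Define $K_S(x)=\prod_{k\in S}h^{-1}K(x_k/h)$.

**Sink selection.** The score of $s\in V$ is

$$\Gamma_V(s)=\min_{|z|\le\rho}\ \max_{j,S,n}\ \Big|\hat{\mathbb E}\big[K_S(X)X_j^ne^{zX_s}\big]\Big|,\tag{4}$$

where $j\in V\setminus s$, $S\subseteq V\setminus\{s,j\}$, and $n\in\{0,1,2\}$.

**Edge selection.** Let $S$ be the set of nodes preceding $i$, and put $\hat p_n(x)=\hat{\mathbb E}[K_S(X-x)X_i^n]$. With all functions evaluated at $x=0$, define

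$$\hat\nu=\frac{\hat p_1}{\hat p_0},\qquad \hat\tau=\frac{\hat p_2}{\hat p_0},\qquad 
\hat v_{ji}=\frac{\partial_j^2\hat p_2-2\hat\nu\,\partial_j^2\hat p_1+(2\hat\nu^2-\hat\tau)\,\partial_j^2\hat p_0}{2\hat p_0}.\tag{5}$$

Set $\hat v_{ji}=0$ if $\hat p_0=0$. This statistic estimates the time average of $D_{ji}(t)^2$.

## V. Identifiability Analysis

The main step is a converse to (3). Averaging over weights could conceivably create cancellations that make a node with children look like a sink. The following lemma rules this out.

**Lemma 1 (Sink criterion).** *Let $s$ be a node of a regular model.*

*(a) If $s$ is a sink and $\epsilon_s$ is not Gaussian, then $\Phi$ vanishes on a hyperplane $\{u\in\mathbb C^N:u_s=z\}$ for some $z\in\mathbb C$.*

*(b) If $\Phi$ vanishes on such a hyperplane, then $s$ is a sink.*

*Proof.* See Appendix B.

**Theorem 2 (Identifiability).** *Let $\mathcal M$ and $\mathcal M'$ be equivalent regular models, and suppose that no noise variable of $\mathcal M$ is Gaussian.*

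*(i) The two models have the same ancestor relation, the same noise laws, and the same law of $g_k$ for every $k$.*

*(ii) Suppose also that each noise law of $\mathcal M$ has a positive continuous density in a neighborhood of zero. Then each column $[D]_i$ has the same law in both models. In particular, their graphs coincide and $c(\mathcal M)=c(\mathcal M')$.*

*Proof.* See Appendix C.

Thus the graph, the noise means, and the deviation rate are all properties of the pooled distribution. The next result recovers the graph from finitely many rounds, uniformly over weight sequences.

**Theorem 3 (Upper bound).** *Suppose that, for every $i$:*

- *$\epsilon_i$ is bounded and has a positive $C^\infty$ density in a neighborhood of zero;*
- *$\Phi_i$ has a zero in the disc $|z|\le\rho$, and has no zero there in common with $\Phi_i''$.*

*If every edge has mass $W_{ji}\ge T^{3/4+\eta}$, then Algorithm 1 returns $\mathcal G$ with probability at least $1-A\exp(-T^\eta/A)$. The constant $A$ depends only on $N,\rho,\eta,K$, and the noise laws.*

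*Proof.* See Appendix D.

Uniform noise on any interval with zero in its interior qualifies for large enough $\rho$. Each zero of $\Phi_i$ is then simple and purely imaginary, and at it $\Phi_i''=2(\nu_i-1/z)\Phi_i'\ne0$.

**Theorem 4 (Lower bound).** *There is a noise law satisfying the conditions of Theorem 3 for which the following holds. Let $N=2$ and $0<W=o(T^{3/4})$. Over sequences with one edge of mass $W$, every estimator of the edge's direction has worst-case error probability at least $1/2-o(1)$. This holds even if the noise law is known.*

*Proof.* See Appendix E.

If only a causal order is wanted and the edges are strong, no density condition is needed. The next statement covers the uniform noise on $[0,2]$ used in the experiments of [1].

**Corollary 5 (Order recovery).** *Fix bounded regular noise laws, $\lambda>0$, and $\rho$ such that every $\Phi_i$ has a zero in $|z|\le\rho$. Replace (4) by*

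$$\min_{|z|\le\rho}\ \max_{u\in[-1,1]^{V\setminus s}}\big|\hat{\mathbb E}\exp(zX_s+u^\top X_{V\setminus s})\big|.$$

*If all edge masses are at least $\lambda T$, then Steps 2–3 return a topological order with probability at least $1-Ae^{-T/A}$. The constant $A$ does not depend on $T$ or the weight sequence.*

*Proof.* See Appendix D.

Gaussian moment generating functions have no zeros, so Gaussian noise needs a different criterion. Write $\Sigma(D)=\operatorname{Cov}(X\mid D)$.

**Theorem 6 (Gaussian noise).** *Let the noise be centered Gaussian with positive variances.*

*(i) An ordering is topological for some equivalent model with centered Gaussian noise if and only if $\det\Sigma(D)_{SS}$ is almost surely constant for every initial segment $S$ of the ordering.*

*(ii) If the support of $Q$ has nonempty interior among the matrices supported on $\mathcal G$, then all such equivalent models have graph $\mathcal G$.*

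*(iii) Let $N=2$, let the noise variances lie in $[1/2,2]$, and let the single edge have weights $a(t)$. Consider the sequences with*

$$\min_b\sum_{t=1}^T\big||a(t)|-b\big|\ge C_T>0.$$

*The minimax error probability for the direction tends to $0$ if $C_T/T^{7/8}\to\infty$, and to $1/2$ if $C_T/T^{7/8}\to0$.*

*Proof.* See Appendix F.

## VI. Examples

Neither part of regularity can be dropped from Theorem 2.

**Exponential tails.** Let $G_0,G_1,G_2$ be independent gamma variables with shape $k$ and scale $1/2$. Put $X_1=G_0+G_1$ and $X_2=G_0+G_2$. The ratio $a=G_0/X_1$ has the $\mathrm{Beta}(k,k)$ law and is independent of $(X_1,G_2)$. Hence

$$X_2=aX_1+G_2$$

is a model with graph $1\to2$. By symmetry, an equivalent model has graph $2\to1$.

Every noise variable here is continuous and non-Gaussian, and satisfies $\mathbb Ee^{|\epsilon_i|}<\infty$. If the weights are drawn independently in advance, the two directions generate identically distributed data for every $T$. The deviation rate is at most $(8k+4)^{-1/2}$, which can be arbitrarily small.

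**One discrete source.** Let $X_3$ be a fair sign. Let $\xi,\xi'\in\mathbb R^2$ have independent uniform coordinates on $[-1/4,1/4]$, and put $U=\begin{pmatrix}1&0\\1/2&1\end{pmatrix}$. Give nodes $1,2$ the noise $\xi$, set $D_{12}=1/2$, and let $(D_{31},D_{32})^\top=U^{-1}U^\top\xi'$. Then

$$(X_1,X_2)^\top=U\xi+X_3U^\top\xi'.$$

Given either value of $X_3$, this has the law of $U\xi+U^\top\xi'$, which is invariant under exchanging the coordinates. The edge between nodes $1$ and $2$ can therefore be reversed, although all noise is bounded.

## VII. Conclusion

For regular non-Gaussian noise, weight fluctuations of any budget leave the causal order and the noise laws identifiable. A positive continuous density near zero adds the graph and the deviation rate. Sub-Gaussianity, which bandit analyses use for concentration, thus also protects identifiability, whereas sub-exponential tails do not.

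Three questions remain open. Algorithm 1 takes time exponential in $N$, and we give no polynomial bound on its sample size in $N$. Models mixing Gaussian and non-Gaussian noise variables are not characterized. We also do not know whether Theorem 2(ii) needs its density condition.

## Appendix A. Additional Notations

The model $\mathcal M\setminus k$ is obtained by deleting $\epsilon_k$ and the $k$-th row and column of $D$. Deleting a sink is the same as marginalizing it. Deleting a source is the same as setting it to zero.

Suppose that the noise laws have positive continuous densities $f_k$ near zero, and let $S$ be ancestral. Given $D$, the map from $\epsilon_S$ to $X_S$ has determinant one. Hence, in a neighborhood of zero that does not depend on $D$, the vector $X_S$ has conditional density

$$q_D(x)=\prod_{k\in S}f_k\big(x_k-[D]_k^\top x\big),\qquad q_D(0)=q_0:=\prod_{k\in S}f_k(0)>0.\tag{6}$$

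In particular, the density at zero does not depend on the weights.

We also use the following identity, valid for every real $w$:

$$\mathbb E(w+\epsilon_i)^2-2\nu_i\,\mathbb E(w+\epsilon_i)+(2\nu_i^2-\tau_i)=w^2.\tag{7}$$

## Appendix B. Source Deletion and Proof of Lemma 1

**Lemma 7 (Source deletion).** *Let $k$ be a source of a regular model $\mathcal M$.*

*(a) If $s\ne k$ and $\Phi$ vanishes on $\{u_s=z\}$, then so does the moment generating function of $\mathcal M\setminus k$.*

*(b) Suppose $k$ is also a source of an equivalent regular model $\mathcal M'$. Then $P_k=P_k'$, the vectors $g_k$ and $g_k'$ have the same law, and $\mathcal M\setminus k$ is equivalent to $\mathcal M'\setminus k$.*

*Proof.* We have $X_k=\epsilon_k$ and $X_{[N]\setminus k}=\epsilon_kg+Y$. Here $g$ is $g_k$ without its $k$-th entry, which equals one, and $Y$ is the variable vector of $\mathcal M\setminus k$. The pair $(g,Y)$ is independent of $\epsilon_k$.

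For $u\in\mathbb C^{N-1}$, define

$$H(x,u)=\mathbb E\exp\big(u^\top(xg+Y)\big).$$

The vector $g$ is bounded and $Y$ has all exponential moments. Hence $H(\cdot,u)$ is entire and grows at most exponentially. Listing coordinate $k$ first,

$$\Phi(w,u)=\int e^{wx}H(x,u)\,P_k(dx).$$

By uniqueness of Fourier transforms, $\Phi(\cdot,u)$ and $P_k$ determine $H(\cdot,u)$ at $P_k$-almost every point. By continuity, they determine it on the support of $P_k$. That support has an accumulation point, so they determine it on all of $\mathbb C$.

For (a), if $u_s=z$, then $\Phi(\cdot,u)\equiv0$. Therefore $\mathbb Ee^{u^\top Y}=H(0,u)=0$.

For (b), both $P_k$ and $P_k'$ are the law of $X_k$, so $H=H'$. Thus $xg+Y$ and $xg'+Y'$ have the same law for every real $x$. Taking $x=0$ proves equivalence. Dividing by $x$ and letting $x\to\infty$ proves the claim about total effects. ∎

**Proof of Lemma 1(a).** By Young's inequality,

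$$|\Phi_s(z)|\le \mathbb Ee^{|\epsilon_s|^\alpha}\cdot\exp\big(|z|^{\alpha/(\alpha-1)}\big),$$

so $\Phi_s$ is entire of finite order. Hadamard's theorem states that a zero-free entire function of finite order is the exponential of a polynomial. Marcinkiewicz's theorem [16] states that if the exponential of a polynomial is a characteristic function, then the polynomial has degree at most two.

Since $\epsilon_s$ is neither Gaussian nor constant, $\Phi_s$ has a zero $z$. Since $s$ is a sink, $\Phi_s(u_s)$ is a factor of $\Phi(u)$, with an entire cofactor. ∎

**Proof of Lemma 1(b).** Suppose that $\Phi$ vanishes on $\{u_s=z\}$ and that $s$ has a child. Fix a topological order, and let $j$ be the first child of $s$. Marginalize the nodes after $j$ by setting their coordinates of $u$ to zero.

Let $S$ consist of the nodes before $j$ other than $s$. None of them is a child of $s$, so $S$ is ancestral. Delete the nodes of $S$ in order. Each is a source when deleted, so Lemma 7(a) preserves the vanishing. What remains is

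$$X_s=\epsilon_s,\qquad X_j=a\epsilon_s+\epsilon_j,\qquad a=D_{sj},\qquad \mathbb P(a\ne0)>0.$$

Consequently,

$$\Phi_j(w)\,\mathbb E\Phi_s(z+aw)=0\quad\text{for all }w\in\mathbb C.$$

Divide by $\Phi_j$ near $w=0$ and differentiate. This gives $\mathbb E[a^n]\,\Phi_s^{(n)}(z)=0$ for every $n\ge0$. Even moments of $a$ are positive, so all even-order derivatives of $\Phi_s$ vanish at $z$. Hence

$$\Phi_s(z+w)+\Phi_s(z-w)=0\quad\text{for all }w.$$

Let $\check P_s$ be the law of $-\epsilon_s$. Taking $w$ imaginary and using Fourier uniqueness gives

$$e^{2zx}P_s(dx)=-\check P_s(dx).$$

Thus $e^{2zx}$ is a negative real number for $P_s$-almost every $x$. This requires $2x\operatorname{Im}z$ to be an odd multiple of $\pi$. The set of such $x$ is closed and has no accumulation point, which contradicts regularity. ∎

## Appendix C. Proof of Theorem 2

**Step 1: a common order.** Take any topological order of $\mathcal M$ and label it $1,\dots,N$. By Lemma 1(a) applied to $\mathcal M$, the common function $\Phi$ vanishes on a hyperplane $\{u_N=z\}$. By Lemma 1(b) applied to $\mathcal M'$, node $N$ is also a sink of $\mathcal M'$. Deleting it leaves two equivalent models. By induction, the order is topological for $\mathcal M'$.

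**Step 2: noise laws and total effects.** Apply Lemma 7(b) successively to $k=1,2,\dots,N$. Deleting earlier nodes does not change the total effects of $k$. Hence $P_k=P_k'$, and $g_k$ and $g_k'$ have the same law, for every $k$.

In particular, $\mathcal M'$ has no Gaussian noise variable, so Step 1 also applies with the models exchanged. The two graphs therefore have the same topological orders. One node is an ancestor of another exactly when it precedes it in every topological order. This proves (i).

**Step 3: column laws.** Fix $i\ge2$, and put $S=[i-1]$ and $Z=[D]_i^\top X$. The moment generating function of $(X_S,X_i)$ equals that of $(X_S,Z)$ multiplied by $\Phi_i(u_i)$. By Step 2, the law of $(X_S,Z)$ is the same in both models.

By (6), the signed measure $\mathbb E[Z^n\mathbf 1\{X_S\in\cdot\}]$ has, near zero, the continuous density

$$x\longmapsto\mathbb E\big[([D]_i^\top x)^nq_D(x)\big].$$

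This function is therefore common to both models. Put $x=\theta v$, divide by $\theta^n$, and let $\theta\to0$. Since $q_D(\theta v)\to q_0$ uniformly in $D$, the limit is $q_0\,\mathbb E([D]_i^\top v)^n$.

Thus all moments of all projections of $[D]_i$ agree. The columns are bounded, so their laws agree. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 5

**Proof of Theorem 3.** Let $Q$ be the empirical law of the weights. The expectation of each sample average is then the corresponding expectation under (2). Put

$$\zeta=T^{-1/2+\eta},\qquad \lambda=T^{-1/2+2\eta}.$$

By Jensen's inequality, $\mathbb ED_{ji}^2\ge\lambda$ on every edge. All constants below are uniform over weight sequences. It suffices to treat large $T$, since $A$ can be increased.

*Concentration.* Consider the averages in (4), together with $\hat p_n(0)$ and $\partial_j^2\hat p_n(0)$, for every choice of nodes and node sets. Their summands are independent across rounds and bounded by $O(h^{-N-2})=O(T^{\eta/2})$. The summands in (4) have Lipschitz constants in $z$ of the same order.

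Apply Hoeffding's inequality on a $1/T$-net of the disc and take a union bound. With probability at least $1-A\exp(-T^\eta/A)$, all these averages are within $\zeta$ of their expectations, uniformly in $z$. We work on this event.

*Ordering.* Assume inductively that $V$ is ancestral. If $s$ is a sink of the graph induced on $V$, then (3), applied to the submodel on $V$, gives $\Gamma_V(s)\le\zeta$.

Otherwise, choose $j$, $S$, and $a=D_{sj}$ within $V$ as in the proof of Lemma 1(b). Given $D$ and $X_S=x$,

$$X_s=[D]_s^\top x+\epsilon_s,\qquad X_j=[D]_j^\top x+aX_s+\epsilon_j.$$

The function

$$x\longmapsto q_D(x)\,\mathbb E\big[X_j^ne^{zX_s}\mid D,X_S=x\big]$$

therefore has bounded derivatives through order $r$ near zero, uniformly in $D$ and $|z|\le\rho$. Taylor's theorem and the vanishing moments of $K$ give

$$\mathbb E\big[K_S(X)X_j^ne^{zX_s}\big]=q_0F_n(z)+O(h^r),\qquad F_n(z)=\mathbb E\big[(a\epsilon_s+\epsilon_j)^ne^{z\epsilon_s}\big].$$

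Here $h^r\le T^{-1/2}$. We have $F_0=\Phi_s$, and (7) gives

$$F_2-2\nu_jF_1+(2\nu_j^2-\tau_j)F_0=\mathbb E[a^2]\,\Phi_s''.$$

The function $\max\{|\Phi_s|,|\Phi_s''|\}$ has a positive minimum on the closed disc. Hence $\max_n|F_n(z)|\ge c_1\lambda$ throughout the disc, for a constant $c_1>0$. Since $\zeta=o(\lambda)$, we obtain $\Gamma_V(s)>\zeta$ for large $T$.

The algorithm therefore removes a sink, and $V$ remains ancestral. The resulting order is topological.

*Edges.* The set $S$ of nodes preceding $i$ is now ancestral. Define, near zero,

$$p_n(x)=\mathbb E\big[q_D(x)([D]_i^\top x+\epsilon_i)^n\big].$$

These functions have uniformly bounded derivatives through order $r+2$, and

$$\mathbb E\hat p_n(x)=\int K_S(y)\,p_n(x+y)\,dy.$$

Thus $\hat p_n(0)$ and $\partial_j^2\hat p_n(0)$ estimate $p_n(0)$ and $\partial_j^2p_n(0)$ with error $O(\zeta)$. Moreover, $(p_0,p_1,p_2)(0)=q_0(1,\nu_i,\tau_i)$, and (7) yields

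$$p_2(x)-2\nu_ip_1(x)+(2\nu_i^2-\tau_i)p_0(x)=\mathbb E\big[q_D(x)([D]_i^\top x)^2\big].$$

Applying $\partial_j^2$ at zero to the right side gives $2q_0\mathbb ED_{ji}^2$. Hence $\hat v_{ji}=\mathbb ED_{ji}^2+O(\zeta)$, and the threshold $\lambda/2$ selects exactly the edges. ∎

**Proof of Corollary 5.** Fix a graph, an ancestral set $V$, and $s\in V$. Consider the score with $\hat{\mathbb E}$ replaced by $\mathbb E$. It is zero if $s$ is a sink in $V$. Otherwise it is positive by Lemma 1(b), because an entire function that vanishes on a real cube vanishes identically.

Consider the laws $Q$ on matrices supported on this graph, with column norms at most one and $\mathbb E|D_{ji}|\ge\lambda$ on every edge. They form a weakly compact set. The score is continuous in $Q$, because the conditional moment generating function is jointly continuous in $(D,z,u)$ on a compact set.

There are finitely many choices of graph, $V$, and $s$. Hence all non-sink scores exceed a common positive constant. Hoeffding's inequality on a fixed finite net in $(z,u)$ completes the proof. ∎

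## Appendix E. Proof of Theorem 4

Let both noise variables have density $f\propto\omega^4$, where $\omega(y)=\max\{1-y^2,0\}$. Their moment generating function $\Phi_1$ has a zero by the proof of Lemma 1(a). The identity $(\omega f)'=-10yf$ gives

$$z\Phi_1''+10\Phi_1'-z\Phi_1=0.$$

A common zero of $\Phi_1$ and $\Phi_1''$ would be a nonzero point at which $\Phi_1'$ also vanishes. Uniqueness for this differential equation would then force $\Phi_1\equiv0$. So the conditions of Theorem 3 hold for large enough $\rho$.

For $|u|\le1/2$, define

$$f_u(y)=\tfrac12\big(f(y-u)+f(y+u)\big),\qquad \bar\omega(y)=\max_{|y'-y|\le|u|}\omega(y').$$

Since $|f''|=O(\omega^2)$, we have $|f-f_u|=O(u^2\bar\omega^2)$.

At whichever of $y\pm u$ is closer to zero, $\omega$ is at least $\frac34\bar\omega(y)$. Indeed, that point attains the maximum if $|y|\ge|u|$, and otherwise it lies in $[-1/2,1/2]$. Hence $f_u\ge c_2\bar\omega^4$ for a constant $c_2>0$, and

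$$\mathrm{KL}(f\|f_u)\le\int_{f_u>0}\frac{(f-f_u)^2}{f_u}=O(u^4).$$

Set $\delta=W/T$, and draw the edge weights in advance, independently and uniformly from $\{\pm\delta\}$. Every realization has mass $W$. In either direction, the effect has conditional density $f_{\delta x}$ when the cause equals $x\in[-1,1]$.

The divergence of the edgeless data law from either data law is therefore $O(T\delta^4)=o(1)$. By Pinsker's inequality and the triangle inequality, the two directions are at total variation distance $o(1)$. Every estimator thus has average error at least $1/2-o(1)$, and some fixed sequence attains at least this error. ∎

## Appendix F. Proof of Theorem 6

**Part (i).** Suppose that the minors are constant. Given $D$, regress each variable on its predecessors in the proposed order. The residuals are independent centered Gaussians. Their variances are ratios of consecutive minors, so they do not depend on $D$. The regression coefficients are continuous functions of $D$, and hence have compact support. They define the required equivalent model.

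Conversely, suppose that such a model $\mathcal M'$ exists. Let $S$ be an initial segment and $i$ the next node. Restrict the continuous density of $(X_S,X_i)$ to $X_S=0$, and normalize it as a density in $X_i$.

Under $\mathcal M'$, the result is Gaussian by (6). Under $\mathcal M$, it is a mixture of the laws $\mathcal N(0,v(D))$, where

$$v(D)=\frac{\det\Sigma(D)_{S\cup i,\,S\cup i}}{\det\Sigma(D)_{SS}}.$$

The mixing law is proportional to $(\det\Sigma(D)_{SS})^{-1/2}Q(dD)$. The fourth cumulant of the mixture is three times the variance of $v$ under this law. So $v$ is almost surely constant, and induction on $|S|$ shows that every minor is constant.

**Part (ii).** Take a topological order of an equivalent model and an initial segment $S$. By (i), the polynomial $\det\Sigma(D)_{SS}$ is constant on an open set. It is therefore constant on all matrices supported on $\mathcal G$.

Suppose an edge $(j,i)$ entered $S$ from outside. Give it weight $a$ and set all other weights to zero. The determinant is then proportional to $\operatorname{Var}(\epsilon_i)+a^2\operatorname{Var}(\epsilon_j)$, which is not constant. So the order is topological for $\mathcal G$.

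The arguments for equality of noise laws and column laws in Appendix C require only a common order, regularity, and the density condition. They show that the graphs coincide.

**Part (iii), upper bound.** Declare the cause to be the node with the smaller value of $\hat{\mathbb E}X_i^4-3(\hat{\mathbb E}X_i^2)^2$. By Chebyshev's inequality, this statistic estimates the pooled fourth cumulant with error $O_{\mathbb P}(T^{-1/2})$, uniformly over the class.

The cumulant is zero at the cause. At the effect it equals $3\sigma^4\operatorname{Var}(a^2)$, where $\sigma^2\ge1/2$ is the variance of the cause and $a$ follows the empirical law. With $b=(\mathbb Ea^2)^{1/2}$,

$$\operatorname{Var}(a^2)=\mathbb E(a^2-b^2)^2\ge\mathbb E(|a|-b)^4\ge(C_T/T)^4.$$

This dominates $T^{-1/2}$ when $C_T/T^{7/8}\to\infty$.

**Part (iii), lower bound.** Let $\delta=3C_T/T$. Draw the weights independently from $\{0,\delta,-\delta\}$ with probabilities $1/2,1/4,1/4$. With probability tending to one, both zero and nonzero weights occur at least $T/3$ times. The sequence then belongs to the class.

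Give the cause variance $1$ and the effect noise variance $1-\delta^2/2$. Writing $\phi_v$ for the $\mathcal N(0,v)$ density, one observation has density

$$p_\delta(x,y)=\phi_1(x)\,\mathbb E\phi_{1-\delta^2/2}(y-ax).$$

This is even in $\delta$, and its Taylor polynomial through order three is

$$\phi_1(x)\phi_1(y)\Big[1+\frac{\delta^2}{4}(x^2-1)(y^2-1)\Big].$$

The polynomial is symmetric in $x$ and $y$. So is the third-order Taylor polynomial of $\sqrt{p_\delta}$.

The density $p_\delta$ is a mixture of three Gaussians with smooth parameters. For $|\delta|\le1/2$ and $n\le4$, the ratio $|\partial_\delta^np_\delta|/p_\delta$ is therefore bounded by a fixed polynomial in $(x,y)$. It follows that $\|\partial_\delta^4\sqrt{p_\delta}\|_{L^2}$ is uniformly bounded. Taylor's theorem gives

$$\big\|\sqrt{p_\delta(x,y)}-\sqrt{p_\delta(y,x)}\big\|_{L^2}=O(\delta^4).$$

Over $T$ rounds, the squared Hellinger distance between the two directions is $O(T\delta^8)$. This tends to zero when $C_T/T^{7/8}\to0$. Every estimator then has worst-case error at least $1/2-o(1)$, and random guessing attains $1/2$. ∎
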